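\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ep}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\xv}{\mathbf x}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Exp}{Exp}

\title{Sharp Deficiency Bounds and Regularity for $r$-Largest
Extreme-Value Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

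\begin{document}
\maketitle

\begin{abstract}
The $r$ largest observations of a block are at least as informative as its
maximum. We determine how large and how small this advantage can be, in the
sense of Le Cam deficiency, when the blocks are independent copies of a Poisson
process whose maximum has an unknown continuous distribution. For fixed $r\ge2$,
a sample of $N$ maxima reproduces the $r$ largest values of $n$ blocks with
vanishing error if and only if
$N=n\{\log n+(r-3)\log\log n+x_n\}^{r-1}/(r-1)!$ with $x_n\to\infty$. Conversely,
however large $r\ge2$ is, the $r$ largest values of $n$ blocks reproduce $N\ge n$
maxima if and only if $N-n=o(n^{2/3})$. In both critical windows we find the
limiting deficiency in closed form. To first order, neither threshold can be
improved within the regular generalized extreme-value family with shape $k<1/2$;
the extremal cases are $k\to-\infty$ and $k\uparrow1/2$. We also prove a sharp
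inequality between the Hellinger distances of the two models, and construct, for
every $q\ge1$, a location family whose $r$-largest model is differentiable in
quadratic mean if and only if $r\le q$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The $r$-largest generalized extreme-value ($r$GEV) model
\citep{Weissman1978,Smith1986,Tawn1988} makes up for a short record by retaining
several order statistics from each block. Its information matrix is given by
\citet{Tawn1988} and \citet{BelzileDavison2022}. \citet{PSP2026} recently
supplied its regularity theory. Extending the case $r=1$ of
\citet{BucherSegers2017}, they proved that for every fixed $r$ the model is
differentiable in quadratic mean (DQM) exactly when the shape satisfies $k<1/2$.
They also showed that the Fisher information satisfies $I_r\succeq I_1$, and
found numerically that the gain varies greatly with the shape and with the
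quantity being estimated.

Comparisons of ordered data with other samples have a long history. Fisher
information has been compared for records and generalized order statistics
\citep{AhmadiArghami2001,HofmannNagaraja2003,BurkschatCramer2012}. The asymptotic
sufficiency of extremes has been studied with Le Cam's theory
\citep{JanssenReiss1988,Marohn1991,JanssenMarohn1994}, and \citet{DiTillio2026}
compare order statistics in the Lehmann and Blackwell orders under monotone
likelihood ratios. The value of additional independent observations is the
subject of \citet{LeCam1974} and \citet{Mammen1986}, and of the work on sample
amplification by \citet{Axelrod2020,Axelrod2024}.

These results leave two questions about the $r$-largest model open. The first is
how many block maxima are equivalent to the $r$ largest values of $n$ blocks, at
most and at least, when all decision problems are taken into account. The second
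is whether regularity passes from the maximum to the $r$ largest values in
general. \citet{PSP2026} explain their common threshold by the fact that only one
retained order statistic can meet the moving boundary, and suggest that their
methods extend to other supports defined by smooth endpoint inequalities.

This paper answers both questions for the exact Poisson model with independent
blocks. Over all continuous laws of the maximum, and for fixed $r\ge2$, the
number of maxima needed to replace the $r$-largest data is asymptotic to
$n(\log n)^{r-1}/(r-1)!$ (Theorem~\ref{thm:most}). The number of maxima that
these data can always replace is only $n+o(n^{2/3})$
(Theorem~\ref{thm:least}). Both theorems give the exact limiting deficiency
throughout the critical window. The first-order terms remain optimal in the GEV
family with $k$ ranging over all of $(-\infty,1/2)$ (Theorem~\ref{thm:gev}). As
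for regularity, the lower order statistics can increase a Hellinger distance by
at most an explicit logarithmic factor (Theorem~\ref{thm:hellinger}), and a
logarithmic factor is enough to destroy DQM at any prescribed $r\ge2$
(Proposition~\ref{prop:example}).

We use two classical tools: exponential spacings \citep{Renyi1953}, and the
identity in law between the $r$ largest values and lower records
\citep{Nagaraja1982}. Our nonparametric lower bounds start from an idea familiar
in sample amplification, that one cannot invent new points of an unknown support
\citep{Axelrod2020}. To our knowledge, the following are new:
(i) the two critical windows and the deficiency within them;
(ii) two procedures, using only comparisons between observations, that attain
these deficiencies;
(iii) the matching first-order lower bounds in the GEV family; and
(iv) the sharp Hellinger inequality and the example in which DQM depends on $r$.

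The experiments are defined in Section~\ref{sec:model}. The results are stated in
Section~\ref{sec:results}, interpreted in Section~\ref{sec:where} and proved in
Section~\ref{sec:proofs}. One technical lemma and the example are treated in the
appendices.

\section{The $r$-largest experiments}
\label{sec:model}

Let $\cC$ be the class of continuous distribution functions on $\R$. For
$F\in\cC$ put $Q_F(t)=\inf\{x:F(x)\ge e^{-t}\}$, a strictly decreasing function
of $t>0$. Let $T_1<T_2<\cdots$ be the arrival times of a unit-rate Poisson
process, and let $P_{r,F}$ be the law of
\[
(X^{(1)},\ldots,X^{(r)})=\bigl(Q_F(T_1),\ldots,Q_F(T_r)\bigr).
\]
These are the $r$ largest points of a Poisson process whose maximum has law $F$.
If $F$ has density $f$, then $P_{r,F}$ has density
\begin{equation}
p_{r,F}(\xv)=F(x_r)\prod_{j=1}^r\frac{f(x_j)}{F(x_j)},
\qquad x_1>\cdots>x_r,\quad F(x_r)>0.
\label{eq:density}
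\end{equation}
The $r$GEV model is the case $Q_F(t)=\mu+\sigma(1-t^k)/k$ with $\sigma>0$, read
as $\mu-\sigma\log t$ when $k=0$. Thus $k<0$ means a heavy upper tail. We write
$\cG$ for the class of GEV laws with $k<1/2$.

Put $e_m(t)=\sum_{j=0}^mt^j/j!$. For $t>0$ and measurable $g\ge0$,
\begin{equation}
\Pp(T_r>t)=e^{-t}e_{r-1}(t),
\qquad
\Ep\sum_{j=1}^rg(T_j)=\int_0^\infty g(t)e^{-t}e_{r-1}(t)\,dt .
\label{eq:intensity}
\end{equation}

Let $\cR_{n,r}$ be the experiment of observing $n$ independent blocks with law
$P_{r,F}$, and denote their arrival times by $T_{ij}$, $i\le n$, $j\le r$. Let
$\cM_N=\cR_{N,1}$ be the experiment of observing $N$ maxima. With
$\|P-P'\|=\sup_A|P(A)-P'(A)|$, the deficiency \citep{LeCam1964} over a class
$\cF\subset\cC$ is
\[
\delta_{\cF}(\cR_{n,r},\cR_{n',r'})
=\inf_K\sup_{F\in\cF}\bigl\|KP_{r,F}^n-P_{r',F}^{n'}\bigr\|,
\]
where $K$ runs over Markov kernels that do not depend on $F$. We call the first
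experiment the input and the second the target. If the deficiency is less than
$d$, then for every loss with values in $[0,1]$, the risk of any procedure based
on the target can be matched within $d$, uniformly over $\cF$, by a procedure
based on the input. Clearly $\delta_{\cF}\le\delta_{\cC}$.

\begin{remark}[Records and the arrival scale]
\label{rem:records}
The upper records of an independent $\Exp(1)$ sequence are distributed as
$T_1,T_2,\ldots$. Hence $P_{r,F}$ is also the law of the first $r$ lower records
of an independent sequence from $F$, the first term being counted as a record.
A procedure that selects observations using only comparisons and randomization
can be analysed on the arrival scale, where maxima are $\Exp(1)$ variables and
the order is reversed. The resulting error bounds hold uniformly over $\cC$.
\end{remark}

\section{Main results}
\label{sec:results}

Let $\Phi$ be the standard normal distribution function. Limits are taken as
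$n\to\infty$, with $N=N_n$.

\begin{theorem}[The largest possible gain]
\label{thm:most}
Fix $r\ge2$ and put
\[
x_n=\{(r-1)!\,N/n\}^{1/(r-1)}-\log n-(r-3)\log\log n .
\]
If $x_n\to x\in[-\infty,\infty]$, then
\[
\delta_{\cC}(\cM_N,\cR_{n,r})\longrightarrow
2\Phi\Biggl(\sqrt{\frac{(r-1)\,e^{1-x}}{2\,(r-2)!}}\Biggr)-1 .
\]
In particular, the deficiency tends to $0$ if and only if $x_n\to\infty$, and to
$1$ if and only if $x_n\to-\infty$.
\end{theorem}

\begin{theorem}[The guaranteed gain]
\label{thm:least}
Let $r=r_n\ge2$ be arbitrary, and let $N=n+s$ with $s=s_n\ge0$ and
$s/n^{2/3}\to x\in[0,\infty]$. Then
\[
\delta_{\cC}(\cR_{n,r},\cM_N)\longrightarrow2\Phi\bigl(\sqrt{x^3/12}\bigr)-1 .
\]
For finite $x$ the limit is attained by the following procedure: return, in
random order, the $n$ maxima together with the second largest values of the $s$
blocks that have the largest maxima.
\end{theorem}

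For comparison, $\delta_{\cC}(\cM_n,\cM_{n+1})=1$ (take $g=1$ in
Lemma~\ref{lem:lower}). Thus the maxima alone cannot produce even one further
maximum, the second largest values produce $o(n^{2/3})$ of them, and the
remaining order statistics do not change the limit at all.

\begin{theorem}[Sharpness in the regular GEV family]
\label{thm:gev}
Fix $r\ge2$.
\begin{enumerate}[label=(\roman*)]
\item Let $N\sim c\,n(\log n)^{r-1}/(r-1)!$. If $c>1$, then
$\delta_{\cG}(\cM_N,\cR_{n,r})\to0$. If $0<c<1$, then
\[
\liminf_{n\to\infty}\delta_{\cG}(\cM_N,\cR_{n,r})\ge(1-c)\,c^{c/(1-c)}>0 .
\]
This lower bound already holds for the GEV location family with known scale and
known shape $k_n$, whenever $-k_n/\log n\to\infty$.
\item If $N\le n+o(n^{2/3})$, then $\delta_{\cG}(\cR_{n,r},\cM_N)\to0$. If
$N\sim cn$ with $c>1$, then
\[
\liminf_{n\to\infty}\delta_{\cG}(\cR_{n,r},\cM_N)
\ge\sup_{a>0}\{\Phi(a\sqrt c)-\Phi(a)\}>0 .
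\]
This lower bound already holds when $k$ is restricted to any interval
$(1/2-\eta,1/2)$, $\eta>0$.
\end{enumerate}
\end{theorem}

We turn to regularity. Write $H^2(P,P')=1-\int\sqrt{dP\,dP'}$.

\begin{theorem}[Sharp Hellinger inequality]
\label{thm:hellinger}
Let $F,G\in\cC$ and $h=H^2(F,G)>0$. For every $r\ge1$,
\[
h\le H^2(P_{r,F},P_{r,G})\le h\sum_{j=0}^{r-1}\frac{\{\log(1/h)\}^j}{j!}.
\]
Each bound is attained for every $h\in(0,1]$. The same statements hold with total
variation distance in place of $H^2$.
\end{theorem}

Consequently, in any family of continuous laws with
$H^2(F_\theta,F_{\theta_0})=\|\theta-\theta_0\|^{\alpha+o(1)}$ for some
$\alpha>0$, the $r$-largest model has the same exponent $\alpha$ for every fixed
$r$. DQM is more delicate. Recall that it requires $\theta\mapsto\sqrt{p_\theta}$
to be differentiable in $L^2$, with a derivative that vanishes where $p_\theta$
does.

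\begin{proposition}[DQM can depend on $r$]
\label{prop:example}
For an integer $q\ge1$ let $F(x)=0$ for $x\le0$ and
\[
F(x)=\Bigl(\frac x{1+x}\Bigr)^2\{1+\log(1+1/x)\}^{-q-1},\qquad x>0 .
\]
The $r$-largest model of the location family $F(\cdot-\theta)$ is DQM at every
$\theta$ if $r\le q$, and at no $\theta$ if $r>q$.
\end{proposition}

The support in this example is given by the linear inequalities $x_j>\theta$, and
for a fixed ordered $\xv$ only $x_r$ can meet the boundary. That geometric
property is therefore not enough to carry DQM from the maximum to the $r$ largest
values. The theorem of \citet{PSP2026} also depends on how the GEV density decays
at its endpoints.

\section{Where does the additional information come from?}
\label{sec:where}

By \eqref{eq:intensity}, the pooled arrivals have intensity $Ne^{-t}$ in $\cM_N$
and $ne^{-t}e_{r-1}(t)$ in $\cR_{n,r}$. The factor $e_{r-1}(t)$ increases from
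$1$ at the top of the distribution to about $(\log n)^{r-1}/(r-1)!$ at the
lowest observations. These two values are the first-order rates in
Theorems~\ref{thm:least} and~\ref{thm:most}. The proofs locate the critical
windows by finding when a shortfall of points at one end becomes comparable with
the sampling noise there.

The same factor appears in the $r$GEV information. For $\sigma=1$, the score for
$\mu$ is
\[
(1-k)\sum_{j=1}^rT_j^{-k}-T_r^{1-k}
=\int_{(0,T_r]}(1-k)t^{-k}\{d\Pi(t)-dt\},
\]
where $\Pi$ counts the arrivals. For $k<1/2$ the martingale isometry gives the
variance $i_r(k)=(1-k)^2\int_0^\infty t^{-2k}e^{-t}e_{r-1}(t)\,dt$, so that
\begin{equation}
\frac{i_r(k)}{i_1(k)}
=\sum_{j=0}^{r-1}\frac{\Gamma(j+1-2k)}{j!\,\Gamma(1-2k)}
=\prod_{j=1}^{r-1}\Bigl(1+\frac{1-2k}j\Bigr).
\label{eq:ratio}
\end{equation}
For $r=5$ this ratio is $15$ at $k=-0.5$, $5$ at $k=0$ and about $1.48$ at
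$k=0.4$. It tends to $1$ as $k\uparrow1/2$ and to infinity as $k\to-\infty$.

Large gains disappear when only the upper tail is used.

\begin{proposition}[Observations above a high level]
\label{prop:tail}
Fix $z\in\R$ and $p\in(0,1)$, let $\cF=\{F\in\cC:F(z)\ge1-p\}$, and replace every
observation $x$ in both experiments by $\max(x,z)$. For all $r$ and all
$N>n/(1-p)$, the censored experiments satisfy
\[
\delta_{\cF}(\cM_N,\cR_{n,r})\le\frac{np}{\{(1-p)N-n\}^2}.
\]
\end{proposition}

\begin{proof}
Divide a sequence of censored maxima into runs, each ending at the first value
equal to $z$. By Remark~\ref{rem:records}, the lower records of a run, cut or
padded with $z$ to length $r$, form one censored block, and different runs are
independent. The total length of $n$ runs is stochastically at most a sum of $n$
independent geometric variables with success probability $1-p$. This sum has mean
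$n/(1-p)$ and variance $np/(1-p)^2$. Chebyshev's inequality bounds the
probability that more than $N$ maxima are needed.
\end{proof}

Table~1 of \citet{PSP2026} shows that, for the 100-year return level at
$k=-0.5$, passing from $r=1$ to $r=5$ is worth about $74\%$ more blocks. By
Proposition~\ref{prop:tail}, if the data are censored at or above the 10-year
level, all the lower order statistics together are asymptotically worth at most
one ninth more blocks. The larger gain thus relies on the GEV form at lower
levels.

\section{Proofs}
\label{sec:proofs}

\subsection{Three lemmas}

The first lemma gives both nonparametric lower bounds.

\begin{lemma}[Lower bound from an additive statistic]
\label{lem:lower}
Let $g:(0,\infty)\to[0,\infty)$ be continuous. Let $S$ and $S'$ be the sums of
$g$ over all arrival times of $\cR_{n,r}$ and of $\cR_{n',r'}$. Then, for every
$c\in\R$,
\[
\delta_{\cC}(\cR_{n,r},\cR_{n',r'})\ge\Pp(S'>c)-\Pp(S\ge c).
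\]
\end{lemma}

\begin{proof}
Divide $(0,1]$ into $J$ equal cells, and each cell into $m$ equal subintervals,
all closed on the right. For $\omega\in\{1,\ldots,m\}^J$, let $A_\omega$ be the
union over $j$ of the $\omega_j$th subinterval of the $j$th cell, and let
$F_\omega$ be uniform on $A_\omega$. If $e^{-t}$ lies in cell $j$, then so does
$Q_{F_\omega}(t)$, and this value depends on $\omega$ only through $\omega_j$.

Let $g_J(x)=g(-\log\bar x)$, where $\bar x$ is the midpoint of the cell containing
$x$. The sums $S_J$ and $S'_J$ of $g_J$ over the input and target observations
are functions of the arrival times alone, and converge almost surely to $S$ and
$S'$ as $J\to\infty$. Let $E_\omega$ be the set of target samples whose points all
lie in $A_\omega$, occupy distinct cells, and have $\sum g_J>c$. Its target
probability $\pi_J$ under $F_\omega$ depends on neither $\omega$ nor $m$, and
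$\liminf_J\pi_J\ge\Pp(S'>c)$.

Now draw $\omega$ uniformly, generate the input under $F_\omega$, and apply any
kernel $K$. Condition on the input arrivals, on the coordinates $\omega_j$ of the
cells visited by the input, and on the output. The other coordinates of $\omega$
are still uniform. Hence the probability that some output point lies in
$A_\omega$ and in an unvisited cell is at most $n'r'/m$. Outside this event, an
output in $E_\omega$ occupies distinct visited cells, which forces $S_J>c$ because
$g\ge0$. Averaging over $\omega$ shows that the deficiency is at least
$\pi_J-\Pp(S_J>c)-n'r'/m$. Let $m\to\infty$ and then $J\to\infty$.
\end{proof}

For the upper bounds, pool the arrivals of $\cR_{n,r}$ as
$\tau_1<\cdots<\tau_{nr}$, put $\tau_0=0$, and let $B_l$ be the block containing
$\tau_l$. A block is \emph{open} before step $l$ if it occurs fewer than $r$ times
among $B_1,\ldots,B_{l-1}$. Step $l$ is \emph{final} if it gives its block an
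$r$th point. Let $Y_l$ be the number of open blocks before step $l$, and $W_l$
the number of non-final steps among $l,\ldots,nr$. Both are functions of
$B_1,\ldots,B_{l-1}$, and
\begin{equation}
Y_l+W_l=nr-l+1\le rY_l .
\label{eq:YW}
\end{equation}

\begin{lemma}[Labels and spacings]
\label{lem:spacings}
Given $B_1,\ldots,B_{l-1}$, the label $B_l$ is uniform on the open blocks. Given
all labels, the spacings $\tau_l-\tau_{l-1}$ are independent and exponential with
rates $Y_l$.
\end{lemma}

\begin{proof}
By lack of memory, the waiting times of the open blocks after $\tau_{l-1}$ are
independent $\Exp(1)$ variables given the past. Their minimum has rate $Y_l$ and
is independent of the block attaining it, which is uniform. Multiplying these
conditional laws over $l$ gives the claim.
\end{proof}

\begin{lemma}[Perturbed rates]
\label{lem:rates}
For each $n$ let $(y_l,a_l)$ be finitely many pairs with $y_l>0$ and $a_l\ge0$.
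If $\max_la_l\to0$ and $\sum_la_l^2\to\Delta^2$ with $0<\Delta<\infty$, then
\[
\Bigl\|\bigotimes_l\Exp(y_l)-\bigotimes_l\Exp\{y_l(1+a_l)\}\Bigr\|
\longrightarrow2\Phi(\Delta/2)-1 .
\]
If the pairs are random and the hypotheses hold in probability, the distance
converges in mean.
\end{lemma}

\begin{proof}
Under the first law, the log-likelihood ratio is
$\Lambda=\sum_l\{\log(1+a_l)-a_lE_l\}$ with independent $\Exp(1)$ variables
$E_l$. By Lyapunov's theorem, $\Lambda\rightsquigarrow N(-\Delta^2/2,\Delta^2)$.
The distance is $\Ep(1-e^\Lambda)_+$, which therefore has the stated limit. The
random case follows because the distance is bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:most}}
\label{sec:proof-most}

The deficiency is nonincreasing in $N$, so it suffices to treat finite $x$; the
last sentence of the theorem then follows by passing to subsequences. Define
$t_n$, $M$ and $\eps$ by
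\[
ne_{r-1}(t_n)=N,\qquad M=Ne^{-t_n},\qquad
\eps=e_{r-2}(t_n)/e_{r-1}(t_n).
\]
Since $\{(r-1)!\,e_{r-1}(t)\}^{1/(r-1)}=t+1+O(1/t)$, we have
$t_n=\log n+(r-3)\log\log n+x-1+o(1)$. Therefore
\begin{equation}
M\sim\frac{e^{1-x}(\log n)^2}{(r-1)!},\qquad
\eps\sim\frac{r-1}{\log n},\qquad
2\eps^2M\to\Delta^2:=\frac{2(r-1)e^{1-x}}{(r-2)!}.
\label{eq:scales}
\end{equation}
In particular $\eps M\to\infty$. We must show that the deficiency tends to
$2\Phi(\Delta/2)-1$.

\medskip\noindent
\emph{Lower bound.} Apply Lemma~\ref{lem:lower} with $g(t)=(t-t_n)_+$. For the
input, $N\Ep g(T_1)^p=p!\,M$ for $p=1,2,3$. Lyapunov's theorem gives
$(S-M)/\sqrt{2M}\rightsquigarrow N(0,1)$.

For the target, use \eqref{eq:intensity} and the identity
$e_{r-1}(t+s)=\sum_{i=0}^{r-1}e_{r-1-i}(t)s^i/i!$. For $p=1,2,3$ they give
\[
n\Ep\sum_{j\le r}g(T_j)^p=M\{p!+(p+1)!\,\eps+O(\eps^2)\},
\qquad
n\Ep\sum_{j<r}g(T_j)^p=O(\eps M).
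\]
Let $Z=\sum_{j\le r}g(T_j)$ be the contribution of one block. Then
$n\Ep Z=M+2\eps M+O(1)$ and $n\Ep Z^3=O(M)$. Moreover,
$n\Ep g(T_r)^2\sim2M$ and $n\Ep\{Z-g(T_r)\}^2=o(M)$, so $n\Var Z\sim2M$. As
$2\eps M/\sqrt{2M}\to\Delta$, it follows that
$(S'-M)/\sqrt{2M}\rightsquigarrow N(\Delta,1)$. The choice
$c=M+\Delta\sqrt{2M}/2$ yields
$\liminf\delta_{\cC}(\cM_N,\cR_{n,r})\ge2\Phi(\Delta/2)-1$.

\medskip\noindent
\emph{The procedure.} Exact simulation by records is expensive because the last
few records take very long to appear. We avoid these waits by holding $b$ spare
values from the start. Fix $\eta>0$ and let $b=\lceil e^\eta\eps M\rceil$, which
is less than $n$ for large $n$. Suppose for the moment that an infinite sequence
of maxima is available. On the arrival scale, place its first $n+b$ terms in a
pool, and for $l=1,\ldots,nr$ do the following.
\begin{enumerate}[label=(\alph*)]
\item Remove the smallest value $\widetilde\tau_l$ from the pool and assign it to
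a block $B_l$ chosen uniformly among the open output blocks.
\item If the step is non-final and $W_l>b$, read new terms until one exceeds
$\widetilde\tau_l$. Put that term in the pool and discard the others just read.
\end{enumerate}
Thus a replacement is made at each of the first $n(r-1)-b$ non-final steps. By
induction, the pool has $Y_l+\min(W_l,b)\ge1$ members before step $l$. Let $D$ be
the total number of terms read. The actual kernel runs this procedure on the $N$
available maxima, and returns an arbitrary value if they run out.

\medskip\noindent
\emph{Law of the output.} The labels are generated independently of the input and
have the law in Lemma~\ref{lem:spacings}. Condition on them. Given the past
output, the excesses of the pool members over $\widetilde\tau_{l-1}$ are
independent $\Exp(1)$ variables, where $\widetilde\tau_0=0$. This holds initially
and is preserved by (a) and (b), by lack of memory. The spacings
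$\widetilde\tau_l-\widetilde\tau_{l-1}$ are therefore independent and exponential
with rates
\begin{equation}
Y_l(1+a_l),\qquad a_l=\min(W_l,b)/Y_l .
\label{eq:al}
\end{equation}
The following lemma is proved in Appendix~\ref{sec:app-squares}.

\begin{lemma}[Size of the perturbation]
\label{lem:squares}
The variables in \eqref{eq:al} satisfy $\max_la_l\to0$ and
$\sum_la_l^2\to e^\eta\Delta^2$ in probability.
\end{lemma}

Labels and spacings determine the sample. Hence
Lemmas~\ref{lem:spacings}--\ref{lem:squares} give
\begin{equation}
\delta_{\cC}(\cM_N,\cR_{n,r})\le2\Phi(e^{\eta/2}\Delta/2)-1+\Pp(D>N)+o(1).
\label{eq:upper}
\end{equation}

\medskip\noindent
\emph{Number of maxima used.} In step (b), the number of terms read is
independent of the accepted value, given the past. Thus, given all labels and all
$\widetilde\tau_l$, the variable $D-n-b$ is a sum of independent geometric
variables with means $e^{\widetilde\tau_l}$, one for each of the first $n(r-1)-b$
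non-final steps. Since $a_l\ge0$, the output can be coupled with a true sample,
with the same labels, so that $\widetilde\tau_l\le\tau_l$ for every $l$. Replacing
$\widetilde\tau_l$ by $\tau_l$ then increases $D$ stochastically.

Put $v=t_n-\eta/2$. In a true sample, the number of non-final arrivals after $v$
has mean
\[
ne^{-v}\sum_{j=0}^{r-2}e_j(v)\sim e^{\eta/2}\eps M
\]
and variance at most $r$ times its mean. This number is therefore at most $b$
with probability tending to one. On that event the first $n(r-1)-b$ non-final
arrivals all occur by time $v$. Consequently $\Pp(D>N)\le\Pp(D^*>N)+o(1)$, where
\[
D^*=n+b+\sum_{i=1}^n\sum_{j<r}G_{ij}\ind(T_{ij}\le v)
\]
and, given the arrivals, the $G_{ij}$ are independent geometric variables on
$\{1,2,\ldots\}$ with means $e^{T_{ij}}$. By \eqref{eq:intensity},
\[
\Ep D^*=n+b+n\int_0^ve_{r-2}(t)\,dt=b+ne_{r-1}(v)
=N-\{\eta/2+o(1)\}\eps N .
\]
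The blocks are independent and $\Ep(G_{ij}^2\mid T_{ij})\le2e^{2T_{ij}}$, so
\[
\Var D^*\le2rn\int_0^ve^te_{r-2}(t)\,dt\le2r\,e^{t_n}\eps N
=\frac{2r(\eps N)^2}{\eps M}.
\]
Since $\eps M\to\infty$, Chebyshev's inequality gives $\Pp(D^*>N)\to0$. Letting
$n\to\infty$ and then $\eta\downarrow0$ in \eqref{eq:upper} completes the proof.
\qed

\subsection{Proof of Theorem~\ref{thm:least}}

The deficiency is nondecreasing in $N$, so for its limit it suffices to treat
$0<x<\infty$. Put $v=s/n$ and $\Delta^2=x^3/3$. Then $nv^3/3\to\Delta^2$ and
$nv^4\to0$.

\medskip\noindent
\emph{Lower bound.} Apply Lemma~\ref{lem:lower} with $g(t)=(v-t)_+$. Whatever the
value of $r$, the input sum $S$ is at most the sum $S_\infty$ of $g$ over all
points of the $n$ Poisson processes. This compound Poisson variable has mean
$nv^2/2$, variance $nv^3/3$ and jumps at most $v\to0$. Hence
$S_\infty-nv^2/2\rightsquigarrow N(0,\Delta^2)$. The target sum has independent
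summands bounded by $v$, and
\[
\Ep S'=n(1+v)(v-1+e^{-v})=\frac{nv^2}2+\frac{nv^3}3+o(1),
\qquad
\Var S'=\frac{nv^3}3+o(1).
\]
Thus $S'-nv^2/2\rightsquigarrow N(\Delta^2,\Delta^2)$. Taking
$c=nv^2/2+\Delta^2/2$ gives the lower bound $2\Phi(\Delta/2)-1$.

\medskip\noindent
\emph{Upper bound.} The procedure uses two values per block, so take $r=2$. The
output and the target are exchangeable, and it is enough to compare their order
statistics. In the target the $l$th spacing has rate $N-l+1$.

Let $m$ be the index of the $s$th non-final step, so that $\tau_m$ corresponds to
the $s$th largest maximum. The output consists of $\tau_1,\ldots,\tau_m$ and of
the first arrival after $\tau_m$ in each block that is still open. There are
$n-(m-s)=N-m$ such blocks, and their waiting times after $\tau_m$ are independent
$\Exp(1)$ variables. Given $(m,B_1,\ldots,B_m)$, the output spacings are therefore
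independent and exponential, with rates $Y_l$ for $l\le m$ and $N-l+1$ for $l>m$.

Let $A_l$ be the number of non-final steps before step $l$. Then
$Y_l=n-(l-1-A_l)$, so for $l\le m$
\[
N-l+1=Y_l(1+a_l),\qquad a_l=(s-A_l)/Y_l,\qquad n-s\le Y_l\le n .
\]
In particular $\max_la_l\to0$. The $s$ non-final steps contribute
$\{1+o(1)\}\sum_{j=1}^sj^2/n^2\to\Delta^2$ to $\sum_la_l^2$.

The number of first arrivals in $(0,2v]$ is binomial with mean asymptotic to
$2s$, so $\tau_m\le2v$ with probability tending to one. The expected number of
second arrivals in $(0,2v]$ is at most $2nv^2=o(s)$. Hence there are $o_p(s)$
final steps before step $m$, and they contribute $o_p(s^3/n^2)=o_p(1)$.
Lemma~\ref{lem:rates} and convexity of the total variation distance give the
upper bound $2\Phi(\Delta/2)-1$.

Finally, if $x=0$, the same procedure has $\sum_la_l^2\le2s^3/(n-s)^2\to0$. The
log-likelihood ratio in the proof of Lemma~\ref{lem:rates} then tends to zero,
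and so does the error. \qed

\subsection{Proof of Theorem~\ref{thm:gev}}

Both statements of convergence to zero follow from $\delta_{\cG}\le\delta_{\cC}$
and Theorems~\ref{thm:most} and~\ref{thm:least}.

\medskip\noindent
\emph{Lower bound in (i).} Fix $y,\eta>0$ and an integer $J\ge2$. Let $u=u_n$
solve $ne^{-u}e_{r-1}(u)=y$. Then $u\sim\log n$ and $Ne^{-u}\to cy$. Put
$\kappa=-k_n$, so that $\kappa/u\to\infty$. By rescaling the data we may take
$\sigma=\kappa$. For $j=0,\ldots,J-1$ let $F_j$ be the GEV law with
$\mu=1+ju^{-\kappa}$, that is,
\[
Q_{F_j}(t)=ju^{-\kappa}+t^{-\kappa}.
\]
Let $A_j$ be the event that the smallest of the $nr$ target observations lies in
the interval $(ju^{-\kappa},(j+1)u^{-\kappa})$. These events are disjoint, and
\begin{equation}
P^n_{r,F_j}(A_j)=\Pp\bigl(\max_iT_{ir}>u\bigr)=1-(1-y/n)^n .
\label{eq:gev-target}
\end{equation}

We next find a common component of the $J$ input laws. For a maximum $X\sim F_j$
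put $V=X^{-1/\kappa}$. Consider $0<v\le u-\eta$ and let
$z(v)=Je^{-\kappa(u-v)/u}$. For large $n$ we have
$j(v/u)^\kappa\le z(v)\le1/2$, and
\[
\Pp(V\le v)=1-e^{-t_j(v)},\qquad t_j(v)=v\{1-j(v/u)^\kappa\}^{-1/\kappa}.
\]
Here $t_j'(v)=\{1-j(v/u)^\kappa\}^{-1-1/\kappa}\ge1$ and, for large $n$,
$t_j(v)\le v+4uz(v)/\kappa\le v+z(v)$. So under every $F_j$ the density of $V$ is
at least $e^{-v}\{1-z(v)\}$ on $(0,u-\eta]$. This function has integral at least
\[
1-e^{-u+\eta}-\frac{Je^{-u}}{\kappa/u-1}=1-e^{-u}\{e^\eta+o(1)\}.
\]
The $N$-fold product laws therefore dominate a common measure of mass $m_n$, with
$\liminf m_n\ge\exp(-cye^\eta)$.

As the $A_j$ are disjoint, every kernel $K$ satisfies
$J^{-1}\sum_j(KP^N_{1,F_j})(A_j)\le1-m_n+m_n/J$. Comparison with
\eqref{eq:gev-target} shows that the deficiency is at least
$m_n(1-1/J)-(1-y/n)^n$. Let $n\to\infty$, and then $J\to\infty$ and
$\eta\downarrow0$. The bound becomes $e^{-cy}-e^{-y}$, which equals
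$(1-c)c^{c/(1-c)}$ at $y=\log(1/c)/(1-c)$.

\medskip\noindent
\emph{Lower bound in (ii).} We use the local asymptotic normality proved in
\citet[Corollary~3.4(i)]{PSP2026}. In the location direction it states that, for
fixed $r\ge1$, $k<1/2$ and $h_n\to h$, the log-likelihood ratio of
$(\mu,\sigma,k)=(h_n/\sqrt n,1,k)$ to $(0,1,k)$ in $\cR_{n,r}$ converges in law,
under the latter parameter, to $N\{-h^2i_r(k)/2,h^2i_r(k)\}$.

Take the two locations $0$ and $2a/\sqrt{ni_r(k)}$. The total variation distance
between the two input laws tends to $2\Phi(a)-1$. The distance between the two
target laws tends to $2\Phi\bigl(a\sqrt{ci_1(k)/i_r(k)}\bigr)-1$. Kernels do not
increase distances, so the triangle inequality gives
\[
\liminf_{n\to\infty}\delta_{\cG}(\cR_{n,r},\cM_N)
\ge\Phi\bigl(a\sqrt{ci_1(k)/i_r(k)}\bigr)-\Phi(a).
\]
By \eqref{eq:ratio}, $i_1(k)/i_r(k)\to1$ as $k\uparrow1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:hellinger}}

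The lower bound holds because the maximum is a function of the block. The case
$h=1$ is then clear, so let $\rho=1-h>0$. Let $f$ and $g$ be densities of $F$ and
$G$ with respect to $F+G$. The probability measure $\nu$ with density
$\sqrt{fg}/\rho$ has no atoms.

Let $\zeta$ be the index of the $r$th lower record of an independent sequence,
and let $A_m\subset\R^m$ be the event $\{\zeta=m\}$. It depends only on ranks, so
it has the same probability $\pi_m$ under every atomless law. The Hellinger
affinity between the sequences from $F$ and from $G$, stopped at $\zeta$, is
\[
\sum_m\int_{A_m}\prod_{i=1}^m\sqrt{f(x_i)g(x_i)}\;d(F+G)^m
=\sum_m\rho^m\nu^m(A_m)=\sum_m\rho^m\pi_m .
\]
The records are functions of the stopped sequence. By Remark~\ref{rem:records},
the affinity between $P_{r,F}$ and $P_{r,G}$ is at least this sum.

The sum is the classical generating function of a record time
\citep{Nevzorov2001}, and can be evaluated as follows. For a uniform sequence on
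$(0,1)$, the probability that $\zeta=m$ and that the first $m$ terms all exceed
$h$ is $\rho^m\pi_m$. Hence the sum is the probability that the $r$th lower record
exceeds $h$, namely
\[
\Pp\{T_r<\log(1/h)\}=1-h\,e_{r-1}\{\log(1/h)\}.
\]
This proves the upper bound. For total variation, replace $\sqrt{fg}$ by
$\min(f,g)$ and use
$\min\{\prod_if(x_i),\prod_ig(x_i)\}\ge\prod_i\min\{f(x_i),g(x_i)\}$.

For sharpness let $F$ be uniform on $(0,1)$. If $G$ is uniform on
$(-h,0)\cup(h,1)$, the densities \eqref{eq:density} agree on $\{x_r>h\}$ and have
disjoint supports elsewhere. This gives equality in the upper bound, for both
distances. If $G$ is uniform on $(0,1-h)\cup(1,1+h)$, they agree on
$\{x_1<1-h\}$ and have disjoint supports elsewhere, which gives equality in the
lower bound. \qed

\section{Discussion}
\label{sec:discussion}

The upper bounds in Theorems~\ref{thm:most} and~\ref{thm:least} need no
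smoothness. They apply to every family of continuous laws, including the
non-regular GEV range $k\ge1/2$, and to every decision problem with bounded loss.
The exact limits, on the other hand, are statements about the full class $\cC$:
the laws used in Lemma~\ref{lem:lower} have rapidly oscillating densities.
Theorem~\ref{thm:most} is also governed by about $(\log n)^2$ of the lowest
observations, so its limit should not be expected to be accurate for moderate
$n$.

For the GEV family we have determined the two thresholds to first order, but not
the limiting deficiency or the critical windows. The lower bound in
Theorem~\ref{thm:gev}(i) uses shapes that become increasingly negative with $n$,
and is not asserted for bounded shapes. All results concern independent blocks
and the exact Poisson model. Clustering and finite-block approximation are not
covered, and $r$ is fixed in Theorems~\ref{thm:most} and~\ref{thm:gev}.

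\section{Conclusion}
\label{sec:conclusion}

For fixed $r\ge2$ and an unknown continuous law of the maximum, the $r$ largest
values of $n$ Poisson blocks are always worth $n+o(n^{2/3})$ maxima and, to first
order, never more than $n(\log n)^{r-1}/(r-1)!$. Both limits are sharp, and their
leading terms remain sharp over the regular GEV family. Hellinger exponents pass
unchanged from the maximum to the $r$ largest values, but differentiability in
quadratic mean need not.

\appendix

\section*{Appendices}
Appendix~\ref{sec:app-squares} completes the proof of Theorem~\ref{thm:most}, and
Appendix~\ref{sec:app-example} proves Proposition~\ref{prop:example}.

\section{The size of the perturbation}
\label{sec:app-squares}

\begin{proof}[Proof of Lemma~\ref{lem:squares}]
The $a_l$ depend only on the labels, so we may compute them from a true sample
$(T_{ij})$. Put
\[
Y(t)=\#\{i:T_{ir}\ge t\},\qquad W(t)=\#\{(i,j):j<r,\ T_{ij}\ge t\},
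\]
so that $Y_l=Y(\tau_l)$ and $W_l=W(\tau_l)$. Let $u=t_n-\eta$ and $M'=e^\eta M$.
Then $b\sim\eps M'$ and, by \eqref{eq:scales}, $2\eps^2M'\to e^\eta\Delta^2$. For
fixed $s\in\R$, \eqref{eq:intensity} gives
\[
\Ep Y(u+s)\sim M'e^{-s},\qquad\Ep W(u+s)\sim be^{-s}.
\]
Both means tend to infinity, and each variance is at most $r$ times the mean. By
Chebyshev's inequality and monotonicity, for every fixed $A>0$,
\begin{equation}
\sup_{|s|\le A}\Bigl\{\Bigl|\frac{Y(u+s)}{M'}-e^{-s}\Bigr|
+\Bigl|\frac{W(u+s)}b-e^{-s}\Bigr|\Bigr\}=o_p(1).
\label{eq:lln}
\end{equation}
We split the sum into three ranges.

\medskip\noindent
\emph{Case 1: $|\tau_l-u|\le A$.} By \eqref{eq:lln}, uniformly in this range,
\[
a_l=\eps\min(1,e^{\tau_l-u})\{1+o_p(1)\}.
\]
The number of arrivals at or after $u+s$ is
$Y(u+s)+W(u+s)=M'\{e^{-s}+o_p(1)\}$, uniformly for $|s|\le A$. Hence these steps
contribute
\[
\eps^2M'\Bigl\{\int_{-A}^A\min(1,e^{2s})e^{-s}\,ds+o_p(1)\Bigr\}
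=(1-e^{-A})e^\eta\Delta^2+o_p(1).
\]

\medskip\noindent
\emph{Case 2: $\tau_l<u-A$.} By \eqref{eq:YW}, $a_l\le rb/(nr-l+1)$. The
denominators are distinct integers greater than $Y(u-A)$. These steps therefore
contribute at most
\[
\frac{r^2b^2}{Y(u-A)}=\tfrac12r^2e^{-A}e^\eta\Delta^2+o_p(1).
\]

\medskip\noindent
\emph{Case 3: $\tau_l>u+A$.} Here we use $a_l\le W_l/Y_l$. The processes $Y$ and
$W$ are left-continuous and adapted, and the pooled arrivals have intensity
$Y(t)$. Thus the expected contribution is at most
\begin{equation}
\int_{u+A}^\infty\Ep\Bigl[\frac{W(t)^2}{Y(t)};\,Y(t)>0\Bigr]dt .
\label{eq:late}
\end{equation}
Given $Y(t)=y\ge1$, the variable $W(t)$ is a sum of $y$ independent and
identically distributed variables with values in $[0,r]$ and mean
\[
w(t)=\frac{\sum_{j=0}^{r-2}e_j(t)}{e_{r-1}(t)}\le\frac{r^2}t .
\]
The inequality follows from $te_{r-2}(t)\le(r-1)e_{r-1}(t)$. Hence the integrand
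in \eqref{eq:late} is at most $w(t)^2\,\Ep Y(t)+rw(t)\min\{1,\Ep Y(t)\}$.

For large $n$ and $t\ge u$, we have $w(t)\le C\eps$, and the logarithmic
derivative of $e_{r-1}$ is at most $1/2$. The latter gives
$\Ep Y(u+s)\le2M'e^{-s/2}$ for $s\ge0$. So \eqref{eq:late} is at most
\[
C\eps^2M'e^{-A/2}+C\eps(1+\log M'),
\]
where $C$ depends only on $r$. The second term tends to zero by
\eqref{eq:scales}.

\medskip
Letting $n\to\infty$ and then $A\to\infty$ proves the limit of $\sum_la_l^2$. The
largest $a_l$ in Case~1 is $O_p(\eps)$. In Cases~2 and~3 its square is bounded by
the contribution of that range. Hence $\max_la_l\to0$ in probability as well.
\end{proof}

\section{A family whose regularity depends on $r$}
\label{sec:app-example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
By translation it suffices to consider $\theta=0$. For $x>0$ put
$v=\log(1+1/x)$. Then
\[
T(x):=-\log F(x)=2v+(q+1)\log(1+v),
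\qquad
\lambda(x):=\frac{f(x)}{F(x)}=\frac{2+(q+1)/(1+v)}{x(1+x)} .
\]
In particular $F\in\cC$. Direct differentiation shows that
$\lambda+|\lambda'/\lambda|\le C/x$ on $(0,\infty)$, and that $x\lambda\to2$ and
$x\lambda'/\lambda\to-1$ as $x\downarrow0$. The density of $X^{(r)}$ is
$f_r=\lambda FT^{r-1}/(r-1)!$. As $x\downarrow0$,
\begin{equation}
f_r(x)\sim\frac{2^r}{(r-1)!}\,x\{\log(1/x)\}^{r-q-2},
\qquad
\frac{xf_r'(x)}{f_r(x)}\to1 .
\label{eq:fr}
\end{equation}
Thus $\int_0^\infty x^{-2}f_r(x)\,dx$ is finite if and only if $r\le q$.

\medskip\noindent
\emph{Case 1: $r\le q$.} Let $s=p_{r,F}^{1/2}$, extended by zero, and let
$\bm d=(1,\ldots,1)$. Let $\dot s$ be the derivative of $s$ in the direction
$\bm d$ on the support, and zero elsewhere. By \eqref{eq:density},
\[
\dot s(\xv)=\frac{s(\xv)}2\Bigl\{\lambda(x_r)
+\sum_{j=1}^r\frac{\lambda'(x_j)}{\lambda(x_j)}\Bigr\},
\qquad\text{so}\qquad
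|\dot s(\xv)|\le\frac{Cs(\xv)}{x_r}.
\]
Hence $\dot s\in L^2(\R^r)$. Along any line in the direction $\bm d$ through a
strictly ordered point, $s$ is smooth for $x_r>0$, with $s=O(x_r^{1/2})$ and
$\dot s=O(x_r^{-1/2})$ as $x_r\downarrow0$. So $s$ is locally absolutely
continuous along that line, and
\[
\frac{s(\xv-\theta\bm d)-s(\xv)}\theta=-\int_0^1\dot s(\xv-u\theta\bm d)\,du .
\]
By continuity of translations in $L^2$, the right-hand side converges in $L^2$ to
$-\dot s$ as $\theta\to0$. This limit vanishes where $s$ does, so the model is DQM.

\medskip\noindent
\emph{Case 2: $r>q$.} By Fatou's lemma and \eqref{eq:fr},
\[
\liminf_{\theta\to0}\frac1{\theta^2}
\int\bigl\{\sqrt{f_r(x-\theta)}-\sqrt{f_r(x)}\bigr\}^2dx
\ge\frac14\int_0^\infty\frac{f_r'(x)^2}{f_r(x)}\,dx=\infty .
\]
The Hellinger distance between the joint laws is at least the distance between
these marginals. Its square is therefore not $O(\theta^2)$, and DQM fails.
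\end{proof}

\end{document}
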